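\documentclass{elsarticle}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{prule}[theorem]{Rule}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Neg}{\textit{neg}}
\newcommand{\Caught}{\textit{caught}}
\newcommand{\Covers}{\textit{covers}}

\begin{document}

\begin{frontmatter}
\title{Single cylindrical cells with polynomial bounds:\\ singly exponential covers, up to a tolerance, without resultants}
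\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solvers for \emph{non-linear real arithmetic} generalize a conflicting sample point to a \emph{single cylindrical cell}. The bounds of this cell are roots of iterated resultants and discriminants, whose degrees can be doubly exponential in the number $n$ of variables. Nalbach et al.\ suggested \emph{under-approximating} the cell by simpler bounds. Linear bounds make each cell cheap, but they can make doubly exponentially many cells necessary.

We show that both the cost and the number of cells can be kept singly exponential. Given $m$ integer polynomials, a tolerance $\varepsilon$ and a rational sample in a fixed cube, we construct a cylindrical cell whose bounds are \emph{explicit polynomials}. Every input polynomial of absolute value at least $\varepsilon$ at the sample is sign-invariant on the cell. The construction uses only rational arithmetic on truncated power series, and it never fails. Let $L$ be the sum of $n$, the degree, the coefficient length and $\log(1/\varepsilon)$. One cell takes time polynomial in $m$, $(2^nL)^n$ and the length of the sample. \emph{Any} sequence of samples, each avoiding the earlier cells, has length at most $m^n(2^nL)^{O(n^2)}$. For polynomial bounds, neither the tolerance nor a growing degree can be avoided.

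For bounded formulae we obtain a singly exponential procedure that returns either an $\varepsilon$-approximate solution or a refutation. The only arithmetic rule in these refutations compares the constant term of a polynomial with its other coefficients. We also obtain covers of bounded semi-algebraic sets, up to volume $\varepsilon$, by a singly exponential number of analytic charts that is polylogarithmic in $1/\varepsilon$.
\end{abstract}

\begin{keyword}
Satisfiability modulo theories \sep Single cell construction \sep Non-linear real arithmetic \sep Analytic parametrization \sep Formal proofs
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper gives a single cell construction that uses no elimination theory, together with a bound on the number of cells that a search can draw from it. We first describe the context, then state the two contributions and outline the paper.

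\subsection{Single cells and their cost}

A \emph{cylindrical algebraic decomposition (CAD)} \cite{Collins} splits $\RR^n$ into cells on which given polynomials have constant sign. Its size is doubly exponential in $n$ in the worst case \cite{DH}. The \emph{NLSAT} algorithm \cite{NLSAT} avoids building a whole CAD. It guesses a sample, and if the sample violates the constraints it excludes one cell around it. Brown and Ko\v{s}ta \cite{BK}, and later Nalbach, \'Abrah\'am, Specht, Brown, Davenport and England \cite{Levelwise}, reduced the set of projection polynomials needed for this cell. The bounds of the cell are still roots of iterated resultants and discriminants, so the degree may still be squared at every level.

Satisfiability itself can be decided in singly exponential time by critical point methods \cite{BPR}. Those methods do not generalize samples to cells.

\subsection{Under-approximated cells}

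Two directions proposed in \cite{Levelwise} are our starting point. The first is to accept a smaller cell in return for bounds so simple that resultants become trivial. The second is to turn cell constructions into proofs that a small program can check; see also \cite{UNSAT}.

The difficulty with the first direction is that smaller cells are needed in greater number. Promies et al.\ \cite{MoreIsLess} under-approximate cells using linear polynomials, and they must limit the approximations to retain termination. We show in Section~\ref{sec:lower} that bounds of any fixed degree can force doubly exponentially many cells. The question is whether some class of simple bounds keeps both the cost of a cell and the number of cells singly exponential.

\subsection{First contribution: Cells with polynomial bounds}

We answer this question with cells of the form
\[
  \theta_i(x_1,\dots,x_{i-1})-r_i<x_i<\theta_i(x_1,\dots,x_{i-1})+r_i\qquad(i=1,\dots,n),
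\]
where the $\theta_i$ are rational polynomials and the $r_i$ are rational constants. Such a cell is the image of $(-1,1)^n$ under a triangular polynomial map $\Phi$, which we call its \emph{chart}. Its \emph{inner half} is the image of $[-\frac12,\frac12]^n$. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients, and let $\osc(p)=\|p-p(0)\|$.

\begin{theorem}\label{thm:main}
Let $p_1,\dots,p_m\in\ZZ[x_1,\dots,x_n]$ have degree at most $d$ and satisfy $\|p_j\|\le 2^\tau$, where $d,\tau\ge1$. Let $\varepsilon\le1$ be a power of two, and put $L=n+d+\tau+\log_2(1/\varepsilon)$. There is a deterministic algorithm that returns, for every rational sample $s\in[-2,2]^n$, a polynomial chart $\Phi$ of degree $2^{O(n)}L$, with the following properties.
\begin{enumerate}
\item[(i)] The sample lies in the inner half of the cell, and $\osc(p_j\circ\Phi)\le\frac1{16}\max(|p_j(s)|,\varepsilon)$ for all $j$. In particular, each $p_j$ with $|p_j(s)|\ge\varepsilon$ is sign-invariant on the cell, and the others satisfy $|p_j|<2\varepsilon$ there.
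\item[(ii)] The running time is polynomial in $m$, $(2^nL)^n$ and the bit length of $s$.
\item[(iii)] If each sample in a sequence lies outside the inner halves of the cells returned for the earlier samples, then the sequence has length at most $m^n(2^nL)^{O(n^2)}$.
\end{enumerate}
\end{theorem}

The variable ordering is arbitrary, and there is no assumption of smoothness, general position or non-nullification. Part (iii) holds however the samples are chosen. For fixed $n$ the exponent of $m$ cannot be lowered, as a grid of $m$ hyperplanes shows.

If the coordinates of $s$ have a common denominator at most $2^b$, then every non-zero $|p_j(s)|$ is at least $2^{-bd}$. With $\varepsilon=2^{-bd}$, such samples off the zero sets therefore receive cells that are sign-invariant for all the $p_j$. The number of cells is then polynomial in $b$ for fixed $n$.

\subsection{Second contribution: Short proofs from coefficient comparisons}

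By part (i), the sign of $p_j$ on a cell is verified by expanding $p_j\circ\Phi$. The same kind of check can also verify that a family of cells covers a cube. We consider negation-free Boolean combinations $\psi$ of constraints $p_j\ge0$ and $p_j>0$. We call $\psi$ \emph{bounded} if it has the conjuncts $1\pm x_i\ge0$, which are counted among the $p_j$. The \emph{weakening} $\psi^\varepsilon$ replaces each constraint by $p_j\ge-\varepsilon$, as in \cite{GAC}.

\begin{theorem}\label{thm:sweep}
Let $\psi$ be a bounded formula of length $|\psi|$ in polynomials as in Theorem~\ref{thm:main}. In time
\[
 |\psi|^{O(1)}\,m^{O(n^2)}\,(2^{n^2}L)^{O(n^4)}
\]
one can compute either a rational point satisfying $\psi^\varepsilon$ or a refutation of $\psi$ in the proof system of Section~\ref{sec:proofs}. The refutation can be checked within the same time bound.
\end{theorem}

With known separation bounds, this decides every quantifier-free formula exactly in singly exponential time (Corollary~\ref{cor:exact}). The exponent is worse than that of critical point methods. The interest of Theorem~\ref{thm:sweep} is that the procedure only generalizes samples to cells, and that its proofs involve no algebraic numbers and no delineability theory.

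\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:idea} discusses earlier work and explains our approach informally. Section~\ref{sec:frames} develops the step that replaces projection, and Section~\ref{sec:construction} iterates it to prove Theorem~\ref{thm:main}. Section~\ref{sec:proofs} gives the proof system and proves Theorem~\ref{thm:sweep}. Section~\ref{sec:obs} contains a lower bound and two applications, and Section~\ref{sec:end} concludes. The estimates for a single step and the soundness of the rules are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

All constants implied by $O(\cdot)$ are absolute. A \emph{power of two} is a number $2^e$ with $e\in\ZZ$.

\subsection{Norms and polydiscs}

We write $|\cdot|$ for the maximum norm on $\CC^k$ and for the induced operator norm. We put $\DD^k(\rho)=\{z\in\CC^k:|z|\le\rho\}$. A map is holomorphic on a closed set if it is holomorphic on a neighbourhood of it. We use Cauchy's estimates and the Schwarz lemma on complex lines, so their constants do not depend on the dimension. For a polynomial map, $\|\cdot\|$ and $\osc$ denote the maximum over its components. Note that $|p(u)-p(0)|\le\osc(p)$ whenever $|u|\le1$.

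\subsection{Charts and cells}

\begin{definition}[Chart]
A \emph{chart of level $k$} is a map $\Phi=(\Phi_1,\dots,\Phi_k)$ with
\[
 \Phi_i(u)=\varphi_i(u_1,\dots,u_{i-1})+r_iu_i,\qquad r_i>0,
\]
where each $\varphi_i$ is holomorphic on $\DD^{i-1}(1)$ and real at real points. We put $\cell(\Phi)=\Phi((-1,1)^k)$. The chart is \emph{polynomial} if the $\varphi_i$ are rational polynomials and the $r_i$ are rational. There is one chart of level $0$, and its cell is the point $\RR^0$.
\end{definition}

A polynomial chart has a polynomial inverse, found by solving for $u_1,u_2,\dots$ in turn. Its cell is thus given by $|x_i-\theta_i(x_1,\dots,x_{i-1})|<r_i$ with $\theta_i=\varphi_i\circ(\Phi_1,\dots,\Phi_{i-1})^{-1}$. If $\Phi$ has degree $\Lambda$, then $\theta_i$ has degree at most $\Lambda^{i-1}$. The defining polynomials $x_i-\theta_i\pm r_i$ are monic and linear in their main variable.

\subsection{Results used from the literature}

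\begin{enumerate}
\item[(F1)] \emph{B\'ezout's inequality.} A system of $n$ polynomials of degree at most $d$ in $n$ variables has at most $d^n$ complex zeros with invertible Jacobian.
\item[(F2)] \emph{Remez inequality} \cite{BG}. Let $W\subset\RR^n$ be a convex body, let $E\subseteq W$ have positive volume, and let $p$ be a real polynomial of degree at most $d$. Then $\sup_W|p|\le(4n\vol W/\vol E)^d\sup_E|p|$.
\item[(F3)] \emph{Separation bound} (\cite[Theorem 14.16]{BPR} with Cauchy's root bound). Let $T\subseteq\RR$ be defined by a formula $\exists x\in\RR^n\,\psi(t,x)$, with $\psi$ quantifier-free. Suppose its polynomials have degree at most $d$, where $d\ge2$, and integer coefficients of at most $\tau$ bits. Then every non-zero boundary point of $T$ has absolute value at least $2^{-\tau d^{O(n)}}$.
\end{enumerate}
Of these, Theorems~\ref{thm:main} and~\ref{thm:sweep} use only (F1).

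\section{Single cells with approximate bounds}\label{sec:idea}

\subsection{Previous work}

The constructions in \cite{NLSAT,BK,Levelwise} give exactly sign-invariant cells, also for samples on a zero set, and their general degree bounds are doubly exponential. The vertical decomposition of \cite{CEGS} has $m^{O(n)}$ cells for fixed $n$ and $d$, but its degrees again grow doubly exponentially.

Mathematically, the closest work concerns analytic parametrization. Yomdin \cite{Yomdin} covered planar semi-algebraic sets, outside a part of size $\varepsilon$, by analytic charts whose number depends logarithmically on $\varepsilon$. Binyamini and Novikov \cite{BN} developed complex cells, which give polylogarithmic bounds in every fixed dimension; see \cite{BCN} for a recent extension. For fixed $n$, a polylogarithmic number of analytic charts is therefore known, with a better power of the logarithm than ours. Those results leave the dependence on $n$ unspecified. What we add is a singly exponential dependence on $n$, and an algorithm that finds one chart from one sample.

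We borrow several tools. Bounding a function through a truncated power series is the idea of Taylor models \cite{MB}. Lemma~\ref{lem:shadow} is an estimate of Newton--Kantorovich type, and our radius $R$ is a truncated relative of Smale's $\gamma$ \cite{Smale}. The choice of a dominant Taylor coefficient is the central index of Wiman--Valiron theory \cite{Hayman}. Fixing the coefficient just below it is modelled on the Tschirnhaus transformation, as used for maximal contact in resolution of singularities \cite{BM}.

\subsection{Our approach}

\begin{example}\label{ex:hyperbola}
Let $p=(x_1+3)x_2-1$, let $0<\varepsilon\le1$, and take $s=(0,(1+\varepsilon)/3)$, so that $p(s)=\varepsilon$. Let $\theta$ be the Taylor polynomial of degree $k$ of $(1+\varepsilon)/(x_1+3)$ at $0$. For $\Phi(u)=(u_1,\ \theta(u_1)+\varepsilon u_2/16)$ we get
\[
 p\circ\Phi=\varepsilon-(1+\varepsilon)(-u_1/3)^{k+1}+\tfrac{\varepsilon}{16}(3+u_1)u_2 .
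\]
If $3^{k+1}\ge8/\varepsilon$, then $\osc(p\circ\Phi)\le\varepsilon/2$, so $p>0$ on the cell. One thin cell of degree $O(\log(1/\varepsilon))$ follows the hyperbola over the whole range $-1<x_1<1$.
\end{example}

In general we work from $x_n$ down to $x_1$. On each level we expand the quantities that must stay bounded as power series in the current variable. The growth of the coefficients determines the width of the cell. One coefficient dominates the later ones, so the coefficient before it varies monotonically. We centre the cell where this earlier coefficient equals a short floating point number. The Taylor coefficients at the centre are the quantities that must stay bounded on the next level.

Two facts prevent doubly exponential growth. First, the Taylor coefficients become new unknowns and nothing is eliminated. The logarithm of the condition number is then multiplied by a constant on each level, and so is the number of Taylor terms needed. Second, every unknown is a rational function of the original $n$ variables, of singly exponential degree. The centre of the final cell solves $n$ equations taken from a short list, so B\'ezout's inequality counts the possible cells.

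\section{Frames}\label{sec:frames}

Fix $n\ge1$. Let $\eta$ be the power of two with $\frac1{16n}<\eta\le\frac1{8n}$. For $0\le i\le n$ put
\[
 \kappa=\eta/128,\qquad \alpha_i=2+(n-i)\eta,\qquad \beta_i=3-3(n-i)\eta .
\]
Then $\beta_i-\alpha_i\ge\frac12\ge2\eta$. The lemmas of this section are proved in \ref{app:frames}.

\subsection{Frames and approximate solutions}

A frame takes the place of the set of projection polynomials on one level.

\begin{definition}[Frame]
Let $\lambda\ge n+12$ be an integer and put $B=2^\lambda$, so that $B\ge1/\kappa$. A \emph{frame of level $i$ and condition $\lambda$} is a polynomial map $H:\CC^i\times\CC^N\to\CC^N$ with rational coefficients such that, on $\Omega_i=\DD^i(3)\times\DD^N(\beta_i)$,
\begin{itemize}
\item $|H|\le B$ everywhere, and
\item $\partial_yH$ is invertible with $|(\partial_yH)^{-1}|\le B$ at every zero $(x,y)$ of $H$.
\end{itemize}
The coordinates of $y$ are the \emph{unknowns}. A \emph{base point} is a real zero $(s,y^0)$ with $|s|\le2$ and $|y^0|\le\alpha_i$.
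\end{definition}

\begin{lemma}\label{lem:shadow}
Let $U$ be a closed polydisc centred at $0$, and let $(X,\tilde Y):U\to\DD^i(3)\times\DD^N(\beta_i-\eta)$ be holomorphic. Suppose that $H(X,\tilde Y)$ vanishes at $0$ and that $|H(X,\tilde Y)|\le B^{-6}/2$ on $U$. Then there is a holomorphic $Y$ on $U$ with $H(X,Y)=0$ and, pointwise,
\[
 |Y-\tilde Y|\le2B\,|H(X,\tilde Y)|\le B^{-5}.
\]
In particular, let $(x^0,y^0)$ be a zero with $|x^0|\le3-\eta$ and $|y^0|\le\beta_i-\eta$. Then the solution of $H=0$ through this zero is holomorphic on $|x-x^0|\le B^{-8}$ and stays within $B^{-5}$ of $y^0$.
\end{lemma}

\subsection{The width and the centre on one level}\label{sec:pivot}

Let $H$ be a frame of level $i\ge1$ with base point $(s,y^0)$. Let $y(t)$ be the local solution of $H(s_1,\dots,s_{i-1},s_i+t,y)=0$ with $y(0)=y^0$. Put
\[
 v(t)=(s_i+t,\ y(t))\in\CC^{N+1},\qquad v_j(t)=v^{(j)}(t)/j!,\qquad v_j=v_j(0).
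\]
We write $v_{j,a}$ for the $a$-th coordinate of $v_j$. Define
\[
 K=7\lambda,\qquad M=3K+1,\qquad R=\min_{1\le j\le K}(\eta/|v_j|)^{1/j}.
\]
The first $K$ coefficients already control the whole series.

\begin{lemma}\label{lem:radius}
We have $B^{-8}\le R\le\eta$. The map $v$ is holomorphic on $|t|\le R/4$, where $|v(t)-v_0|\le2\eta$. Hence $|v_j|\le2\eta(4/R)^j$ for all $j\ge1$.
\end{lemma}

\begin{definition}[Pivot]
A \emph{pivot} consists of a power of two $\rho\in[R/4,R]$, an index $1\le k\le M$ and a coordinate $a$, such that $\mu=v_{k,a}$ satisfies
\begin{align}
 |\mu|\,(4\rho)^k&\ge\eta/2,\tag{P1}\\
 |v_{k+l,a}|&\le2|\mu|\,(8/\rho)^l\qquad(1\le l\le4k),\tag{P2}\\
 |v_{k-1,a}|&\le24|\mu|\rho/\eta.\tag{P3}
\end{align}
Given a pivot, put $r=\rho/128$. Choose a power of two $\nu\in[|\mu|/4,|\mu|]$, and an integer $q$ such that $c=q\kappa r\nu/4$ satisfies $|c-v_{k-1,a}|\le\kappa r\nu/4$.
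\end{definition}

The slack in these choices allows them to be made from approximate values.

\begin{lemma}\label{lem:pivot}
\begin{enumerate}
\item[(a)] For every power of two $\rho\in[R/4,R]$, some $k$ and $a$ satisfy (P1)--(P3) with a factor $2$ to spare.
\item[(b)] For every pivot, $|v_{k,a}(t)-\mu|\le|\mu|/4$ on $|t|\le\kappa r/(k+1)$. In this range the equation $v_{k-1,a}(t)=c$ has exactly one real solution $t^*$.
\item[(c)] We have $B^{-9}\le r\le\eta/128$, $|q|=O(n^2)$ and $|\log_2\nu|=O(\lambda^2)$.
\end{enumerate}
\end{lemma}

Above $(s_1,\dots,s_{i-1})$, the chart we are building will have centre $s_i+t^*$ and half-width $r$.

\subsection{Descending one level}

\begin{definition}[Descendant]\label{def:desc}
Introduce unknowns $\xi,w\in\CC$ and $z_0,\dots,z_M\in\CC^N$, and put
\[
 \tilde x(t)=\xi+2rt,\qquad \tilde y(t)=z_0+\sum_{j=1}^M\eta2^{-j-2}z_jt^j,\qquad \Theta=\frac1{\nu(2r)^k}.
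\]
Let $\tilde v_j$ be the coefficient of $t^j$ in $(\tilde x(t),\tilde y(t))$, and let $x'=(x_1,\dots,x_{i-1})$. The \emph{descendant} $H'(x';\xi,z_0,\dots,z_M,w)$ consists of the left-hand sides of
\begin{align}
 [t^j]\,H(x',\tilde x(t),\tilde y(t))&=0\qquad(0\le j\le M),\tag{E1}\\
 2\Theta\,\tilde v_{k-1,a}-q\kappa/4&=0,\tag{E2}\\
 w\,\Theta\,\tilde v_{k,a}-1&=0.\tag{E3}
\end{align}
Its \emph{distinguished point} is given by $x'=(s_1,\dots,s_{i-1})$, $\tilde v_j=(2r)^jv_j(t^*)$ for $j\le M$, and $w=\nu/v_{k,a}(t^*)$.
\end{definition}

Equations (E1) say that the unknowns are Taylor coefficients of a solution of $H=0$. Equation (E2) defines the centre, and (E3) keeps the centre a simple root.

\begin{lemma}\label{lem:descent}
There is an absolute integer constant $C\ge100$ for which the following hold.
\begin{enumerate}
\item[(a)] At every zero of $H'$ in $\Omega_{i-1}$ and for all $|t|\le1$,
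\[
 |\tilde x(t)|\le3-2\eta,\qquad|\tilde y(t)|\le\beta_i-2\eta,\qquad|H(x',\tilde x(t),\tilde y(t))|\le B|t|^{M+1}.
\]
Moreover, there is a holomorphic curve $(x',\tilde x(t),y^*(t))$, $|t|\le\frac12$, of zeros of $H$ in $\Omega_i$ with $y^*\equiv\tilde y\pmod{t^{M+1}}$.
\item[(b)] $H'$ is a frame of level $i-1$ and condition $C\lambda$, and its distinguished point is a base point.
\end{enumerate}
\end{lemma}

\section{Levelwise construction of a cell with polynomial bounds}\label{sec:construction}

\subsection{The algorithm}

Section~\ref{sec:proofs} needs a slightly more general input than Theorem~\ref{thm:main}. Fix $\lambda\ge n+12$ and polynomials $f_1,\dots,f_N\in\QQ[x_1,\dots,x_n]$ of degree at most $d$, where $d\ge1$. An \emph{instance} consists of
\begin{itemize}
\item a map $Y=(2^{e_1}f_1,\dots,2^{e_N}f_N)$ with integers $|e_l|\le\lambda$,
\item a frame $H_n$ of level $n$ and condition $\lambda$ whose zeros in $\Omega_n$ lie on the graph of $Y$, and
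\item a rational base point $(s,Y(s))$.
\end{itemize}
Put $\lambda_i=C^{n-i}\lambda$, $M_i=21\lambda_i+1$ and $\Lambda=\lambda_0$. Algorithm~\ref{alg:cell} builds frames $H_i$ of level $i$ and condition $\lambda_i$. Their numbers of unknowns satisfy $N_{i-1}=(M_i+1)N_i+2$, so $N_i\le N(2^n\lambda)^{O(n)}$.

\begin{algorithm}[ht]
\caption{\texttt{polynomial\_cell}}\label{alg:cell}
\DontPrintSemicolon
\KwIn{an instance with sample $s$}
\KwOut{a polynomial chart $\hat\Phi$}
\For{$i=n,\dots,1$}{
 expand the solution of $H_i=0$ at the base point in the direction $x_i$\;
 choose a pivot and the numbers $r_i=r$, $\nu$, $q$; find $t^*$ by bisection\;
 let $H_{i-1}$ be the descendant of $H_i$, with its distinguished point as base point\;
}
read off the truncated chart $\tilde\Phi$ from the base point of $H_0$ (Section~\ref{sec:trunc})\;
\Return{$\hat\Phi(u)=\tilde\Phi(4\kappa u)$}
\end{algorithm}

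The frames are known exactly. Below level $n$ the algorithm holds rational approximations of the base points, and \ref{app:precision} shows what precision suffices. The next two subsections concern the exact base points.

\subsection{The analytic chart of a run}

\begin{lemma}\label{lem:chart}
A run of Algorithm~\ref{alg:cell} determines a chart $\Phi$ with widths $r_1,\dots,r_n$, and holomorphic maps
\[
 \Psi_i=(\Phi_1,\dots,\Phi_i;\,Y_i):\DD^i(1)\to\{H_i=0\}\cap\Omega_i\qquad(0\le i\le n),
\]
with the following properties.
\begin{enumerate}
\item[(a)] The base point of $H_i$ lies in $\Psi_i([-\kappa,\kappa]^i)$. In particular $s\in\Phi([-\kappa,\kappa]^n)$.
\item[(b)] $|\Phi|\le3-\eta$ and $|Y\circ\Phi|\le3-\eta$ on $\DD^n(1)$.
\item[(c)] The components $\xi$ and $z_0$ of $Y_{i-1}(u')$ are $\varphi_i(u')$ and $Y_i(u',0)$.
\item[(d)] If $\gamma_l\le M_l$ for all $l<i$, then the coefficient of $u^\gamma$ in $\varphi_i$ is a coordinate of the base point of $H_0$, multiplied by a known power of two that is at most $1$.
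\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi_0$ be the base point of $H_0$, and suppose that $\Psi_{i-1}$ has been constructed. For $u'\in\DD^{i-1}(1)$, the zero $\Psi_{i-1}(u')$ defines polynomials $\tilde x(t)$ and $\tilde y(t)$, holomorphic in $u'$. Put
\[
 \Phi_i(u',u_i)=\tilde x(u_i/2)=\xi(u')+r_iu_i .
\]
By Lemma~\ref{lem:descent}(a), the map $(\Phi_1,\dots,\Phi_i;\tilde y(u_i/2))$ satisfies the hypotheses of Lemma~\ref{lem:shadow} on $\DD^i(1)$. Let $Y_i$ be the resulting solution. It satisfies $|Y_i|\le\beta_i-\eta$ and
\[
 Y_i(u',u_i)\equiv\tilde y(u_i/2)\pmod{u_i^{M_i+1}}.
\]
It is real at real points, because it solves a real implicit equation through a real point. This gives (c). It also gives (b), since $Y_n=Y\circ\Phi$.

By the congruence, the coefficients of $u_i^j$ in $Y_i$ for $j\le M_i$ are components of $Y_{i-1}$ multiplied by powers of two at most $1$. Induction and (c) give (d).

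For (a), let $\Psi_{i-1}(u')$ be the base point of $H_{i-1}$, with $u'\in[-\kappa,\kappa]^{i-1}$. Then $u_i\mapsto Y_i(u',u_i)$ and $u_i\mapsto y(t^*+r_iu_i)$ solve the same implicit equation and agree at $0$. They therefore agree on the unit disc. At $u_i=-t^*/r_i\in[-\kappa,\kappa]$ we obtain the base point of $H_i$.
\end{proof}

\subsection{Counting the analytic charts}

\begin{lemma}\label{lem:count}
For fixed $f_1,\dots,f_N$ and $\lambda$, the runs on all instances give at most $(Nd)^n(2^n\lambda)^{O(n^2)}$ different charts $\Phi$.
\end{lemma}

\begin{proof}
A zero $(x';\xi,z_0,\dots)$ of $H_{i-1}$ in $\Omega_{i-1}$ gives the zero $(x',\xi;z_0)$ of $H_i$ in $\Omega_i$. Repeating this, each zero $\zeta$ of $H_i$ in $\Omega_i$ gives a zero of $H_n$. We call its $x$-part $X(\zeta)\in\CC^n$.

We construct, for $i=n,\dots,0$, a list of rational functions $F_1,\dots,F_{N_i}$ of $x_1,\dots,x_n$ with marked members $h_{i+1},\dots,h_n$. They have a common denominator $Q_i$, and $Q_i$ and all numerators have degree at most $d_i$. These data depend only on the $f_l$, on $\lambda$, and on the pairs $(k,a)$ chosen above level $i$. For every zero $\zeta$ of $H_i$ in $\Omega_i$, with $X=X(\zeta)$, they will satisfy:
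\begin{enumerate}
\item[(1)] $Q_i(X)\ne0$, and the $l$-th unknown of $\zeta$ is $2^{e_l}F_l(X)$, where $e_l=O(\lambda_i^2)$ is independent of $\zeta$;
\item[(2)] $h_j(X)=c_j$ for $j>i$, where $c_j$ is independent of $\zeta$ and has the form $q2^e$ with integers $q=O(n^2)$ and $e=O(\lambda_j^2)$;
\item[(3)] $J_i(X)\ne0$, where $J_i=\det(\partial h_j/\partial x_l)_{j,l>i}$.
\end{enumerate}
For $i=n$ take $F_l=f_l$, $Q_n=J_n=1$ and $d_n=d$.

\emph{The step from $i$ to $i-1$.} Let $D$ be the derivation with $Dx_i=1$, $Dx_l=0$ for $l<i$, and $Dh_j=0$ for $j>i$. By Cramer's rule $D=\Delta^{-1}\sum_lA_l\,\partial/\partial x_l$, where $\Delta=Q_i^{2(n-i)}J_i$ and the $A_l$ are polynomials of degree at most $2nd_i$.

Take a zero of $H_{i-1}$ in $\Omega_{i-1}$, and the curve of zeros of $H_i$ given by Lemma~\ref{lem:descent}(a). Along the image of this curve under $X$, the functions $x_1,\dots,x_{i-1}$ and $h_{i+1},\dots,h_n$ are constant. By (3), differentiation with respect to $x_i$ along it is therefore $D$. Let $G$ be the $a$-th entry of $(x_i,F_1,\dots,F_{N_i})$. Up to powers of two, the unknowns $\xi$, $z_j$ and $w$ are then the values at $X$ of
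\[
 x_i,\qquad D^jF_l/j!\quad(0\le j\le M_i,\ 1\le l\le N_i),\qquad k!/D^kG .
\]
These functions form the new list. The exponents are as required in (1), by Lemma~\ref{lem:pivot}(c).

Put $h_i=D^{k-1}G/(k-1)!$. It belongs to the new list, since $G=x_i$ forces $k=1$. Equation (E2) gives (2) for $h_i$, and (E3) gives $Dh_i(X)\ne0$. A column operation shows that $J_{i-1}=J_i\cdot Dh_i$, which gives (3).

By the quotient rule, $D^jF_l$ has denominator $Q_i^{j+1}\Delta^{2j}$ and a numerator of degree at most $d_i+j(4n+1)d_i$. Take for $Q_{i-1}$ the product of $Q_i^{M_i+1}\Delta^{2M_i}$ and the numerator of $D^kG$. Then $Q_{i-1}(X)\ne0$ and $d_{i-1}=O(nM_i)\,d_i$. This completes the construction, and $d_0\le d(2^n\lambda)^{O(n)}$.

\emph{The count.} On level $i$ there are at most $M_i(N_i+1)$ pairs $(k,a)$, $O(n^2\lambda_i^2)$ values $c_i$, and $O(\lambda_i)$ widths $r_i$. Over all levels this makes $N^n(2^n\lambda)^{O(n^2)}$ possibilities. Fix one of them.

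By Lemma~\ref{lem:chart}(c),
\[
 \Phi(u_1,\dots,u_{i-1},0,\dots,0)=X(\Psi_{i-1}(u_1,\dots,u_{i-1})),
\]
so this point satisfies $h_j=c_j$ for all $j\ge i$. In particular $\Phi(0)$ is a zero of the $n$ polynomials $Q_0\cdot(h_j-c_j)$, with invertible Jacobian by (1) and (3). By (F1) there are at most $d_0^n$ candidates for $\Phi(0)$.

Fix $\Phi(0)$ as well. Near this point, (3) shows that the equations $h_j=c_j$ for $j\ge i$ determine $x_i,\dots,x_n$ as functions of $x_1,\dots,x_{i-1}$. Hence the germ of $\varphi_i$ at $0$ is determined by $\Phi_1,\dots,\Phi_{i-1}$. By induction on $i$ and the identity theorem, $\Phi$ is determined.
\end{proof}

The functions $F_l$ and $h_j$ occur only in this proof. The algorithm never computes them.

\subsection{From the analytic chart to the polynomial chart}\label{sec:trunc}

Truncate $\varphi_i$ to degree at most $M_l$ in each variable $u_l$. By Lemma~\ref{lem:chart}(d), the coefficients that remain are available from the base point of $H_0$. All Taylor coefficients of $\varphi_i$ are at most $3$ in absolute value, so on $\DD^{i-1}(\frac12)$ the discarded part is at most $3n2^n2^{-21\lambda_{i-1}}$. Rounding to dyadic coefficients of $O(n\Lambda)$ bits gives polynomials $\tilde\varphi_i$ with
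\begin{equation}\label{eq:trunc}
 |\tilde\varphi_i-\varphi_i|\le2^{-\lambda_{i-1}}\quad\text{on }\DD^{i-1}(\tfrac12).
\end{equation}
The chart $\tilde\Phi$ in Algorithm~\ref{alg:cell} is $\tilde\Phi_i=\tilde\varphi_i+r_iu_i$.

\begin{theorem}\label{thm:general}
On every instance, Algorithm~\ref{alg:cell} returns a polynomial chart $\hat\Phi$ of degree at most $\Lambda$, with coefficients of $O(n\Lambda)$ bits, such that the following hold.
\begin{enumerate}
\item[(i)] The sample lies in the inner half of $\cell(\hat\Phi)$, and $\osc(Y\circ\hat\Phi)\le\frac1{16}$.
\item[(ii)] On $\DD^n(3)$ we have $|\hat\Phi|\le3$ and $|\hat\Phi-\hat\Phi(0)|\le1$, and the inverse of the Jacobian of $\hat\Phi$ has norm at most $2^\Lambda$.
\item[(iii)] The running time is polynomial in $(2^n\lambda)^n$, the degree of $H_n$, and the bit lengths of $H_n$ and the base point.
\item[(iv)] Fix $f_1,\dots,f_N$ and $\lambda$. A sequence of instances, each with its sample outside the inner halves returned earlier, has length at most $(Nd)^n(2^n\lambda)^{O(n^2)}$.
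\end{enumerate}
\end{theorem}

\begin{proof}
The degree is at most $M_1+\dots+M_n\le\Lambda$, because $C\ge100$. We first show that
\begin{equation}\label{eq:core}
 \Phi([-\kappa,\kappa]^n)\subseteq\hat\Phi([-\tfrac12,\tfrac12]^n).
\end{equation}
Let $u\in[-\kappa,\kappa]^n$ and $\tilde u=\tilde\Phi^{-1}(\Phi(u))$. We claim that $|\tilde u_i-u_i|\le2^{-\lambda_{i-1}/2}\le\kappa$ for all $i$. Suppose this holds below $i$, so that the earlier errors are at most $2^{-\lambda_{i-1}}$. On $\DD^{i-1}(\frac12)$ the function $\varphi_i$ has Lipschitz constant $6$. With \eqref{eq:trunc} we get
\[
 r_i|\tilde u_i-u_i|=|\varphi_i(u_1,\dots,u_{i-1})-\tilde\varphi_i(\tilde u_1,\dots,\tilde u_{i-1})|\le7\cdot2^{-\lambda_{i-1}}.
\]
The claim follows from $r_i\ge2^{-9\lambda_i}$. Thus $|\tilde u|\le2\kappa$, which proves \eqref{eq:core}. By Lemma~\ref{lem:chart}(a), the sample lies in the inner half.

On $\DD^n(\frac12)$ we have $|\tilde\Phi-\Phi|\le2^{-8\lambda}$. Apply the last part of Lemma~\ref{lem:shadow} at the zeros $(\Phi(u),Y(\Phi(u)))$, using Lemma~\ref{lem:chart}(b). The solutions it provides lie in $\Omega_n$, and hence on the graph of $Y$. So $|\tilde\Phi|\le3$ and $|Y\circ\tilde\Phi|\le3$ on $\DD^n(\frac12)$. Cauchy's estimates give
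\[
 \osc(Y\circ\hat\Phi)\le3\big((1-8\kappa)^{-n}-1\big)\le48n\kappa<\tfrac1{16}.
\]
This proves (i).

Since $8\kappa\le\frac1{128}$, the map $\hat\Phi$ is bounded by $3$ on $\DD^n(128)$. On $\DD^n(3)$ its Jacobian therefore has norm at most $\frac3{125}$. The Jacobian is triangular with diagonal entries $4\kappa r_i$, so its inverse has norm at most $\prod_i2/(4\kappa r_i)\le\prod_i2^{10\lambda_i}\le2^\Lambda$. This proves (ii). Part (iii) is proved in \ref{app:precision}.

If two runs have the same analytic chart $\Phi$, then by \eqref{eq:core} the sample of the later run lies in the inner half returned by the earlier run. Hence (iv) follows from Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose integers $e_j$ with $1<2^{e_j}\max(|p_j(s)|,\varepsilon)\le2$. Put $Y=(2^{e_j}p_j)_j$ and $H_n(x,y)=y-Y(x)$. Then $\partial_yH_n$ is the identity, $|Y(s)|\le2$, and $|H_n|\le3+2^{\tau+1}3^d/\varepsilon$ on $\Omega_n$. This is an instance for some $\lambda=O(L)$ that does not depend on $s$. Theorem~\ref{thm:general} gives all three parts, with the factor $d^n$ absorbed because $d\le L$. For the last sentence of (i), note that $|p_j(x)-p_j(s)|\le2\osc(p_j\circ\hat\Phi)$ on the cell.
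\end{proof}

\section{Proof system for coverings}\label{sec:proofs}

To refute a formula we must also find uncovered samples, and finally show that none remain. We do both by covering the upper faces of the cells with cells of one dimension less. All charts in this section are polynomial.

\subsection{Properties and rules}

Let $\cS$ be a finite set of charts of level $k$. For $k\ge1$, the \emph{faces} of $\cS$ are the following maps $\RR^{k-1}\to\RR^k$: the bottom face $u\mapsto(u,-1)$, and the upper faces $u\mapsto\Phi(u,1)$ for $\Phi\in\cS$. We use three properties.
\begin{itemize}
\item $\Neg(p,\Phi)$: the polynomial $p$ is negative on $\cell(\Phi)$.
\item $\Caught(F,\Gamma,\cS)$: the face $F$ maps each point of $\cell(\Gamma)$ outside $[-1,1]^k$ or into a cell of $\cS$.
\item $\Covers(\cS)$: the cells of $\cS$ cover $[-1,1]^k$.
\end{itemize}

\begin{prule}\label{rule:neg}
$(p\circ\Phi)(0)+\osc(p\circ\Phi)<0\ \vdash\ \Neg(p,\Phi)$.
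\end{prule}

\begin{prule}\label{rule:caught}
Let $j$ range over $1,\dots,k$ and $\sigma$ over $\pm1$.
\begin{align*}
 \Neg(1-\sigma F_j,\Gamma)\text{ for some }j,\sigma\ &\vdash\ \Caught(F,\Gamma,\cS),\\
 \Phi\in\cS,\quad\Neg(\sigma(\Phi^{-1}\circ F)_j-1,\Gamma)\text{ for all }j,\sigma\ &\vdash\ \Caught(F,\Gamma,\cS).
\end{align*}
\end{prule}

\begin{prule}\label{rule:cover}
If $k=0$ and $\cS\ne\emptyset$, infer $\Covers(\cS)$. If $k\ge1$, infer $\Covers(\cS)$ provided that every face $F$ of $\cS$ has a set $\cS_F$ of charts of level $k-1$ with $\Covers(\cS_F)$ and with $\Caught(F,\Gamma,\cS)$ for all $\Gamma\in\cS_F$.
\end{prule}

\begin{prule}\label{rule:unsat}
Let $\psi$ be bounded, and let $\cS$ have level $n$ with $\Covers(\cS)$. Suppose that, for each $\Phi\in\cS$, the formula $\psi$ evaluates to false when the constraints with $\Neg(p_j,\Phi)$ are set to false and all others to true. Infer that $\psi$ is unsatisfiable.
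\end{prule}

The rules are shown to be sound in \ref{app:rules}.

\subsection{Finding a proof}

An \emph{oracle of level $k$} receives a rational point of $[-2,2]^k$ and returns a chart whose inner half contains it. Each oracle stores its answers. It reuses a stored chart whenever the point lies in its inner half, which is an exact rational test.

The oracle of level $n$ stops the whole computation if its sample satisfies $\psi^\varepsilon$. Otherwise it applies Theorem~\ref{thm:main}.

From an oracle $\mathcal O$ of level $k$ and a face $F$ of its stored charts we define an oracle $\mathcal O_F$ of level $k-1$. On a sample $u$ that needs a new chart, it runs Algorithm~\ref{alg:cell} in dimension $k-1$ on the following instance.
\begin{enumerate}
\item[(1)] If $|F(u)|>2$, take $Y=F/2$ and $H(x,y)=y-Y(x)$.
\item[(2)] Otherwise obtain $\Phi=\mathcal O(F(u))$, and take $Y=\Phi^{-1}\circ F$ and $H(x,y)=\Phi(y)-F(x)$.
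\end{enumerate}
If $k=1$, the oracle makes the same case distinction and the same call to $\mathcal O$, and returns the chart of level $0$.

\begin{algorithm}[ht]
\caption{$\texttt{sweep}(k,\mathcal O)$}\label{alg:sweep}
\DontPrintSemicolon
\eIf{$k=0$}{call $\mathcal O$ on the point of $\RR^0$\;}{
 \While{some face $F$ of the set of charts stored by $\mathcal O$ is unmarked}{
  mark $F$ and run $\texttt{sweep}(k-1,\mathcal O_F)$\;
 }
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Run Algorithm~\ref{alg:sweep} on the oracle of level $n$.

\emph{The instances are valid.} Suppose the charts of $\mathcal O$ were produced with condition $\lambda$. By Theorem~\ref{thm:general}(ii), $F$ and $\Phi$ are bounded by $3$ on the polydiscs of radius $3$. Both maps $H$ are therefore frames of condition $C^k\lambda$. We have $|Y(u)|\le\frac32$ in case (1) and $|Y(u)|\le\frac12$ in case (2), so $(u,Y(u))$ is a base point. All conditions and chart degrees that occur are thus at most $L^*=2^{O(n^2)}L$, and each $Y$ has degree at most $(L^*)^{n+1}$.

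\emph{Running time.} Let $S_k$ bound the number of charts that one oracle of level $k$ can store. Theorem~\ref{thm:main} gives $S_n\le m^n(2^nL)^{O(n^2)}$. An oracle $\mathcal O_F$ of level $k-1$ uses at most $S_k+1$ maps $Y$. By Theorem~\ref{thm:general}(iv), it stores at most $(L^*)^{O(n^2)}$ charts for each of them. Hence $S_k\le m^n(L^*)^{O(n^3)}$ for all $k$.

A call of level $k$ makes at most $S_k+1$ recursive calls, so there are at most $m^{n^2}(L^*)^{O(n^4)}$ calls of level $0$. Each triggers at most $n+1$ oracle calls. Every sample is obtained by composing at most $n$ faces, so it has $(L^*)^{O(n)}$ bits. The time bound now follows from Theorem~\ref{thm:general}(iii).

\emph{The refutation.} Suppose that no sample satisfied $\psi^\varepsilon$. Let $\Gamma$ be a chart that $\mathcal O_F$ created for a sample $u$. In case (1), $\sigma F_j(u)>2$ for some $j$ and $\sigma$, and $\osc(F_j\circ\Gamma)\le\frac18$. In case (2), $\|Y\circ\Gamma\|\le\frac12+\frac2{16}<1$. In both cases Rules~\ref{rule:neg} and~\ref{rule:caught} give $\Caught(F,\Gamma,\cS)$, where $\cS$ is the final store of $\mathcal O$.

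The store of $\mathcal O$ changes only during $\texttt{sweep}(k,\mathcal O)$, and that call ends only when all faces are marked. By induction on $k$, Rule~\ref{rule:cover} therefore gives $\Covers(\cS)$.

Finally, let $\Phi$ be a chart of level $n$ created for a sample $s$. Since $s$ does not satisfy $\psi^\varepsilon$, the constraints with $p_j(s)<-\varepsilon$ suffice to falsify $\psi$. For each of them, Theorem~\ref{thm:main}(i) gives
\[
 (p_j\circ\Phi)(0)+\osc(p_j\circ\Phi)\le\tfrac78\,p_j(s)<0 .
\]
So Rule~\ref{rule:unsat} applies. Each use of Rule~\ref{rule:neg} is checked by expanding a polynomial of degree $(L^*)^{O(n)}$ in at most $n$ variables, which fits within the time bound.
\end{proof}

\subsection{Arbitrary formulae}

\begin{corollary}\label{cor:exact}
Let $\psi$ be any quantifier-free formula in $m$ integer polynomials of degree at most $d$, where $d\ge2$, with coefficients of at most $\tau$ bits. After an explicit transformation of $\psi$, Algorithm~\ref{alg:sweep} decides its satisfiability over $\RR^n$ in time $|\psi|^{O(1)}(md\tau)^{n^{O(1)}}$.
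\end{corollary}

\begin{proof}
Write $\psi$ without negations, using only constraints $p\ge0$ and $p>0$. For $t>0$, form $\psi_t$ by replacing each $p>0$ with $p\ge t$ and adding the conjuncts $1\pm tx_i\ge0$. The set of $t>0$ for which $\psi_t$ is satisfiable is closed downwards, and it is non-empty exactly when $\psi$ is satisfiable. By (F3), it then contains an explicit $t_0=2^{-\tau d^{O(n)}}$.

Rescale $\psi_{t_0}$ to the unit cube and clear denominators. This gives an equisatisfiable bounded formula $\chi$ with non-strict constraints and coefficients of $\tau d^{O(n)}$ bits. If $\chi$ is unsatisfiable, then by compactness so is $\chi^\varepsilon$ for some $\varepsilon>0$. By (F3) this holds for an explicit $\varepsilon=2^{-\tau d^{O(n)}}$. Apply Theorem~\ref{thm:sweep} to $\chi$ with this $\varepsilon$.
\end{proof}

The refutation produced here is one of $\chi$. For unbounded formulae or strict constraints, the passage back to $\psi$ rests on (F3) and is not part of the proof system.

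\section{Further observations}\label{sec:obs}

\subsection{The degree of the bounds must grow}\label{sec:lower}

We return to the polynomial $p=(x_1+3)x_2-1$ of Example~\ref{ex:hyperbola}.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le\frac12$. Suppose that $[-1,1]^2$ is covered by $S$ cylindrical cells, sections included, whose finite bounds on $x_2$ are polynomials in $x_1$ of degree at most $k$. Suppose that on each cell one of the constraints $p\ge\varepsilon$ and $p\le-\varepsilon$ is false throughout. Then $S\ge\frac18\varepsilon^{-1/(k+1)}$.
\end{theorem}

\begin{proof}
Let $x_1\in[-1,1]$. The point above $x_1$ with $p=-\varepsilon$ lies in the square, and hence in a cell on which $p<\varepsilon$. The upper bound $\theta$ of that cell is therefore finite, and $|(x_1+3)\theta(x_1)-1|\le\varepsilon$.

The polynomial $(x_1+3)\theta-1$ has degree at most $k+1$ and takes the value $-1$ at $-3$. By (F2) on $[-3,1]$, the inequality holds on a subset of $[-1,1]$ of length at most $16\varepsilon^{1/(k+1)}$. At most $S$ such subsets cover $[-1,1]$.
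\end{proof}

This has three consequences.
\begin{itemize}
\item No finite family of cells with polynomial bounds covers the square and is sign-invariant for $p$, since it would satisfy the hypothesis for every $\varepsilon$. So the tolerance in Theorem~\ref{thm:main} cannot be dropped.
\item A polylogarithmic number of cells requires $k=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. In the plane, our degree $O(\log(1/\varepsilon))$ is thus optimal up to the factor $\log\log(1/\varepsilon)$.
\item Put variables $z_1,\dots,z_l$ below $x_1$ in the ordering, add the constraints $2z_1\ge1$ and $z_{j+1}\ge z_j^2$, and replace $\varepsilon$ by $z_l$. Consider a cover of the cube by cells on each of which some constraint is false throughout. Restricting it to $z_j=2^{-2^{j-1}}$ shows that bounds of degree $k$ require at least $\frac18\,2^{2^{l-1}/(k+1)}$ cells. This is doubly exponential for linear bounds, and for all $k\le2^{l/2}$.
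\end{itemize}

\subsection{Transcendental constraints}

The degree enters Theorem~\ref{thm:main} in the same way as $\log(1/\varepsilon)$. The covering bound therefore extends to functions built from, for example, $\exp$ and $\sin$.

\begin{corollary}\label{cor:analytic}
Let $g_1,\dots,g_m$ be holomorphic on $\DD^n(4)$, real at real points, and bounded there by $2^\tau$, where $\tau\ge1$. Let $0<\varepsilon\le1$ and $L=n+\tau+\log_2(1/\varepsilon)$. Then $[-1,1]^n$ is covered by the cells of $m^n(2^nL)^{O(n^2)}$ polynomial charts. Each cell contains a point $s$ such that $|g_j-g_j(s)|\le\frac12\max(|g_j(s)|,\varepsilon)$ on the cell for all $j$.
\end{corollary}

\begin{proof}
Truncating and rounding the Taylor series gives polynomials $p_j$ of degree $O(L)$, with dyadic coefficients of $O(L)$ bits, that are within $\varepsilon/16$ of $g_j$ on $\DD^n(3)$. Clear denominators and use Theorem~\ref{thm:main} with a power of two in $[\varepsilon/2,\varepsilon]$ as tolerance.

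Keep choosing rational samples in the cube outside the earlier inner halves. This stops within the stated number of steps. The inner halves are closed and contain all rational points of the cube, so they cover it. Each cell lies in $[-3,3]^n$, and on it $|g_j-g_j(s)|\le\frac18\max(|p_j(s)|,\varepsilon)+\frac\varepsilon8$.
\end{proof}

\subsection{Analytic parametrization}

Following Yomdin \cite{Yomdin}, an \emph{analytic unit chart} is a real analytic map on the unit cube that extends holomorphically to $\DD^n(3)$ and stays there within distance $1$ of its value at $0$. By Theorem~\ref{thm:general}(ii), our polynomial charts are of this kind.

\begin{corollary}
Let $A\subseteq[-1,1]^n$ be defined by sign conditions on $m$ real polynomials of degree at most $d$, among them $1\pm x_i$. For $0<\varepsilon\le\frac12$ there are $m^n\big(2^nd\log(m/\varepsilon)\big)^{O(n^2)}$ analytic unit charts whose cells lie in $A$ and cover $A$ up to a set of volume at most $\varepsilon$. The bound does not depend on the coefficients.
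\end{corollary}

\begin{proof}
Discard zero polynomials, and scale the others to have maximum modulus $1$ on the cube. By Bernstein's growth estimate in each variable, they are bounded by $9^{nd}$ on $\DD^n(4)$. Put $\varepsilon'=\frac12\big(\varepsilon/(4nm2^n)\big)^d$. By (F2), the part of the cube where some polynomial has modulus below $2\varepsilon'$ has volume at most $\varepsilon$.

Apply Corollary~\ref{cor:analytic} with tolerance $\varepsilon'$. Let $x\in A$ lie outside this part, and take a cell containing $x$, with its point $s$. Every polynomial has modulus at least $\varepsilon'$ at $s$, since otherwise its modulus at $x$ would be below $\frac32\varepsilon'$. The cell is therefore sign-invariant, so it lies in $A$.
\end{proof}

\section{Conclusions and future work}\label{sec:end}

\subsection{Future work}

We have not implemented the construction, and we chose its constants to keep the proofs short. A practical version could start with a low truncation order and raise it only when Rule~\ref{rule:neg} fails.

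Theorem~\ref{thm:main}(iii) counts cells built for a fixed set of polynomials. NLSAT also builds cells for the bounds of cells it has learned, so our bound does not transfer to NLSAT as it stands. Algorithm~\ref{alg:sweep} replaces that part of the search. It would be useful to combine it with clause learning.

We do not know whether the exponent $O(n^2)$ in Theorem~\ref{thm:main} can be lowered to $O(n)$. We also do not know whether root expressions can be mixed with polynomial bounds so that samples on a zero set receive exact cells at comparable cost.

\subsection{Conclusion}

Under-approximating a single cell need not multiply the number of cells beyond a singly exponential bound. On a bounded domain and up to a tolerance $\varepsilon$, explicit polynomial bounds keep the degrees, the time per cell and the number of cells singly exponential in the dimension and polylogarithmic in $1/\varepsilon$. Bounds of fixed degree cannot achieve this. The same cells give refutations that are checked by expanding polynomials and comparing their coefficients.

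\appendix

\section{Correctness of the descent step}\label{app:frames}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
Let $Z$ be the compact set of pairs $(u,y)$ with $u\in U$, $H(X(u),y)=0$ and $\omega:=|y-\tilde Y(u)|\le B^{-4}$. For such a pair, $H(X(u),\cdot)$ is bounded by $B$ on the ball of radius $\eta/2$ around $y$. By Cauchy's estimates, its Taylor terms of order at least two at $y$ contribute at most $8B\omega^2/\eta^2$ to its value at $\tilde Y(u)$. Multiplying by the inverse Jacobian at $y$, and using $B\ge4/\eta$, we get
\[
 \omega\le B|H(X,\tilde Y)|+8B^2\omega^2/\eta^2\le B|H(X,\tilde Y)|+\omega/2 .
\]
So $\omega\le2B|H(X,\tilde Y)|\le B^{-5}$ on $Z$, and $Z$ does not meet the boundary $\omega=B^{-4}$.

By the implicit function theorem, $Z\to U$ is a local homeomorphism. It is proper, hence a covering, and the covering is trivial because $U$ is contractible. Let $Y$ be the sheet through $(0,\tilde Y(0))$.

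For the last statement take $\tilde Y=y^0$. For $|x-x^0|\le B^{-8}$, the Schwarz lemma gives $|H(x,y^0)|\le B|x-x^0|/\eta\le B^{-6}/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
The first coordinate of $v_1$ is $1$, so $R\le\eta$. By Lemma~\ref{lem:shadow}, $|v(t)-v_0|\le\eta$ on $|t|\le B^{-8}$. Hence $|v_j|\le\eta B^{8j}$ and $R\ge B^{-8}$.

Let $\bar y(t)$ be the Taylor polynomial of $y(t)$ of degree $K$. On $|t|\le R/2$ we have $|\bar y(t)-y^0|\le\sum_{j\ge1}\eta2^{-j}=\eta$, so $|\bar y(t)|\le\beta_i-\eta$. The function $H(s_1,\dots,s_{i-1},s_i+t,\bar y(t))$ is bounded by $B$ on this disc and is divisible by $t^{K+1}$. By the Schwarz lemma it is at most $B2^{-K-1}=B^{-6}/2$ on $|t|\le R/4$. Lemma~\ref{lem:shadow} continues $y(t)$ to this smaller disc, with $|y(t)-y^0|\le\eta+B^{-5}\le2\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
(a) Choose $j_0\le K$ with $|v_{j_0}|R^{j_0}=\eta$. By Lemma~\ref{lem:radius}, $|v_j|(R/8)^j\le2\eta2^{-j}$ for $j\ge1$, so some $k\ge j_0$ maximizes $|v_j|(R/8)^j$ over $j\ge j_0$. Then
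\[
 \eta8^{-K}\le\eta8^{-j_0}\le|v_k|(R/8)^k\le2\eta2^{-k}.
\]
This gives $k\le3K+1=M$ and $|v_k|R^k\ge\eta$. Choose $a$ with $|\mu|=|v_k|$.

Maximality gives $|v_{k+l}|\le|\mu|(8/R)^l$ for all $l\ge1$. If $k>j_0$, it also gives $|v_{k-1}|\le|\mu|R/8$. If $k=j_0$, then $|v_{k-1}|R^{k-1}\le3$, so $|v_{k-1}|\le3|\mu|R/\eta$. Since $\rho\le R\le4\rho$, each of (P1)--(P3) holds with a factor $2$ to spare.

(b) First, (P2) extends to all $l>4k$. Indeed, Lemma~\ref{lem:radius} and (P1) give
\[
 |v_{k+l}|\le2\eta(4/\rho)^{k+l}\le4\cdot16^k|\mu|(4/\rho)^l\le2|\mu|(8/\rho)^l .
\]
For $|t|\le t_0:=\kappa r/(k+1)$ we have $8(k+1)|t|/\rho\le\frac1{16}$. Therefore
\[
 |v_{k,a}(t)-\mu|\le\sum_{l\ge1}\binom{k+l}{l}|v_{k+l,a}||t|^l\le2|\mu|\big((1-8|t|/\rho)^{-k-1}-1\big)\le\tfrac2{15}|\mu| .
\]
The derivative of $v_{k-1,a}(t)$ is $k\,v_{k,a}(t)$. So $v_{k-1,a}(t)$ is strictly monotone on $[-t_0,t_0]$. It takes every value within $\frac34k|\mu|t_0\ge\frac38\kappa r|\mu|$ of $v_{k-1,a}$, and $c$ is such a value.

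(c) We have $B^{-8}/512\le R/512\le r\le R/128$. By (P3), $|q|=O(1/(\eta\kappa))=O(n^2)$. Finally, (P1) and Lemma~\ref{lem:radius} give $\eta/2\le|\mu|\le B^{9M}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
(a) At every point of $\Omega_{i-1}$ and for $|t|\le1$, both $|\tilde x(t)|$ and $|\tilde y(t)|$ are at most $\beta_{i-1}+\eta=\beta_i-2\eta$. Hence $|H(x',\tilde x(t),\tilde y(t))|\le B$. At a zero of $H'$ this function is divisible by $t^{M+1}$, and the Schwarz lemma gives the third inequality. Lemma~\ref{lem:shadow} on $|t|\le\frac12$ then gives $y^*$, with $|y^*(t)-\tilde y(t)|\le2B^2|t|^{M+1}$.

(b) \emph{The bound on $H'$.} The expressions (E1) are at most $B$ on $\Omega_{i-1}$, by Cauchy's estimates. Since $2r=4\rho/256$, condition (P1) gives
\[
 \Theta\le8\cdot256^k/\eta=2^{O(\lambda)} .
\]
All $|\tilde v_j|$ are at most $3$ on $\Omega_{i-1}$. So (E2) and (E3) are bounded there by $2^{O(\lambda)}$.

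\emph{The inverse Jacobian.} The system $H'$ has as many equations as unknowns. Fix a zero in $\Omega_{i-1}$ and a tangent vector $(\dot\xi,\dot z_0,\dots,\dot z_M,\dot w)$ whose image under the Jacobian has norm at most $1$. It suffices to bound this vector by $2^{O(\lambda)}$.

Let $\dot y(t)$ and $\dot v_j$ be the induced variations of $\tilde y(t)$ and $\tilde v_j$. Let $f(t)$ be the polynomial of degree at most $M$ whose coefficients are the (E1)-components of the image. Let $A(t)$ and $b(t)$ be $\partial_yH$ and $\partial_{x_i}H$ along the curve $(x',\tilde x(t),y^*(t))$. Since $y^*\equiv\tilde y$ modulo $t^{M+1}$,
\[
 b(t)\dot\xi+A(t)\dot y(t)\equiv f(t)\pmod{t^{M+1}} .
\]
Differentiating $H=0$ along the curve gives $2r\,b+A\,(y^*)'=0$. With $\omega=\dot\xi/(2r)$ we obtain
\begin{equation}\label{eq:lin}
 (\dot\xi,\dot y(t))\equiv\big(0,A(t)^{-1}f(t)\big)+\omega\,\frac{d}{dt}\big(\tilde x(t),y^*(t)\big)\pmod{t^{M+1}} .
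\end{equation}
The curve consists of zeros of $H$ in $\Omega_i$, so $|A(t)^{-1}|\le B$ on the whole disc $|t|\le\frac12$. The coefficients of $A^{-1}f$ up to order $M$ are therefore at most $2^{M+1}B=2^{O(\lambda)}$. This is where the condition grows only linearly: a bound on $A(0)^{-1}$ alone would give $2^{O(\lambda^2)}$. The coefficients of $(y^*)'$ up to order $M$ are at most $3(M+1)2^{M+1}=2^{O(\lambda)}$.

The coefficient of $t^{k-1}$ in \eqref{eq:lin} shows that $|\dot v_{k-1,a}-k\omega\,\tilde v_{k,a}|\le2^{O(\lambda)}$. The (E2)-component of the image gives $|2\Theta\,\dot v_{k-1,a}|\le1$. Equation (E3) gives $|\Theta\,\tilde v_{k,a}|=1/|w|\ge\frac13$. Together these imply $|\omega|\le2^{O(\lambda)}$. By \eqref{eq:lin}, $\dot\xi$ and all $\dot z_j$ are then at most $2^{O(\lambda)}$. Finally, the (E3)-component gives $|\dot w/w+w\Theta\,\dot v_{k,a}|\le1$, so $|\dot w|\le2^{O(\lambda)}$.

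All implied constants are absolute, which determines $C$.

\emph{The base point.} At the distinguished point, $\tilde y(t)$ is the Taylor polynomial of $y(t^*+2rt)$, so (E1) holds. We have $2\Theta\,\tilde v_{k-1,a}=c/(r\nu)=q\kappa/4$, which is (E2). Equation (E3) holds by the choice of $w$.

It remains to bound the unknowns by $\alpha_{i-1}$. We have $|\xi|\le2+\eta$, and $|w|\le\frac43$ by Lemma~\ref{lem:pivot}(b). The Schwarz lemma gives $|z_0|\le\alpha_i+8\eta|t^*|/R\le\alpha_{i-1}$. Cauchy's estimates on the disc of radius $\rho/8$ around $t^*$ give $|v_j(t^*)|\le2\eta(8/\rho)^j$ for $j\ge1$. Hence $|z_j|\le8\cdot4^{-j}\le2$.
\end{proof}

\section{Finite precision}\label{app:precision}

We prove Theorem~\ref{thm:general}(iii).

\emph{Evaluating frames.} The frames are not expanded into monomials. Unwinding Definition~\ref{def:desc}, each component of $H_i$ is a Taylor coefficient of $H_n$, or of one of at most $2n$ expressions (E2) and (E3), evaluated on truncated power series in at most $n$ variables. So $H_i$ and its Jacobian can be evaluated exactly on truncated rational power series. The time is polynomial in $N_i$, the truncation order, the bit length of the arguments, and the parameters in Theorem~\ref{thm:general}(iii).

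\emph{Taylor coefficients.} Consider one step, with frame $H$, condition $\lambda$ and base point $(s,y^0)$. Let $\bar y$ be rational with $|\bar y-y^0|\le2^{-b}$, where $b$ exceeds a sufficiently large multiple of $\lambda$. We compute the Taylor coefficients, in the direction $x_i$, of the solution of $H(x,y)=H(s,\bar y)$ through $(s,\bar y)$.

Each coefficient is found from the earlier ones by solving a linear system with matrix $\partial_yH(s,\bar y)$. The denominator of the $j$-th coefficient contains the determinant of this matrix to the power $O(j)$, and the input denominators to a polynomial power. Its absolute value is bounded in the next paragraph. So the bit lengths stay polynomial.

By Cauchy's estimates, the map $y\mapsto y-\partial_yH(s,y^0)^{-1}(H(x,y)-h)$ is a contraction of a ball of radius $2^{-O(\lambda)}$ around $y^0$, for $(x,h)$ in a polydisc of radius $2^{-O(\lambda)}$ around $(s,0)$. The solution of $H(x,y)=h$ is thus holomorphic in $(x,h)$ and bounded by $3$ on that polydisc. Since $|H(s,\bar y)|\le2^{O(\lambda)-b}$, the computed $j$-th coefficient is at most $2^{O((j+1)\lambda)}$ and differs from the exact one by at most $2^{O((j+1)\lambda)-b}$.

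\emph{The choices.} The choices of $\rho$, $k$, $a$, $\nu$ and $q$ involve only coefficients of order at most $5M$. Each choice allows constant relative slack, by Lemma~\ref{lem:pivot}(a), and all thresholds are at least $2^{-O(\lambda)}$. Absolute accuracy $2^{-O(\lambda)}$ therefore suffices to find choices that are valid for the exact base point.

\emph{The next base point.} By Lemma~\ref{lem:radius}, for $j\le M$ and $|t|\le r$, the $l$-th term of the series of $v_j(t)$ is at most $2^{O(\lambda^2)-l}$. The function $v_{k-1,a}(t)$ has derivative at least $3\eta/8$ in absolute value on the interval of Lemma~\ref{lem:pivot}(b). So bisection finds $t^*$, and then the new base point, to accuracy $2^{-b'}$ from the first $O(b'+\lambda^2)$ coefficients. This needs $b=O(\lambda(b'+\lambda^2))$.

Section~\ref{sec:trunc} needs $O(n\Lambda)$ bits on level $0$, and the base point on level $n$ is exact. Hence $(2^n\lambda_n)^{O(n)}$ bits suffice on every level. All $n$ steps run within the stated time. \qed

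\section{Correctness of the proof system}\label{app:rules}

\begin{lemma}
Rules~\ref{rule:neg}--\ref{rule:unsat} are sound.
\end{lemma}

\begin{proof}
Rule~\ref{rule:neg} holds because $p\circ\Phi\le(p\circ\Phi)(0)+\osc(p\circ\Phi)$ on the unit cube. Rule~\ref{rule:caught} follows from the definitions, since $x\in\cell(\Phi)$ exactly when $|\Phi^{-1}(x)|<1$. Rule~\ref{rule:unsat} holds because $\psi$ is monotone in its constraints and false outside the cube.

For Rule~\ref{rule:cover} with $k\ge1$, the premises show that, for each face $F$, every point of $F([-1,1]^{k-1})\cap[-1,1]^k$ lies in a cell of $\cS$. Fix $x'\in[-1,1]^{k-1}$. Each cell meets the line above $x'$ in a bounded open interval, possibly empty. The point $(x',-1)$ lies on the bottom face, and hence in one of these intervals.

The upper endpoint of this interval lies on the upper face of its cell. If the endpoint is at most $1$, it therefore lies in another interval, whose upper endpoint is larger. There are finitely many intervals, so repeating this step reaches an endpoint above $1$. The intervals visited cover $\{x'\}\times[-1,1]$.
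\end{proof}

\end{document}
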